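# On the Failure of the Bernstein-von Mises Theorem for Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the normal sequence model, the squared error of the Bayes estimate has a posterior distribution and a sampling distribution. Freedman (1999) showed that the two do not merge when the prior is Gaussian with polynomially decaying variances. We show that the difficulty lies in the rate of convergence, whatever the form of the prior. For every prior on $\ell_2$ with a finite fourth moment, the two distributions fail to merge in mean square unless the Bayes risk is at most $n^{-1+o(1)}$. This threshold is sharp. Above it, our lower bound is attained by Freedman's priors, up to a universal factor.

## 1. Introduction

In a regular parametric problem with a large sample, the Bayesian and the frequentist agree about the distribution of the estimation error. Cox (1993) and Freedman (1999) showed that the agreement can break down when there are infinitely many parameters. Their priors are Gaussian, and their arguments rest on formulas for the posterior. One might hope to restore the agreement with another prior, perhaps a sparse one or a hierarchical one. This paper gives an obstruction that applies to all of them.

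The model is Freedman's.

(1) $Y_n=\beta+Z/\sqrt n$, where $\beta\in\ell_2$ and $Z$ is a sequence of independent N(0,1) variables.

The precision $n$ is a positive real number unless otherwise stated. The prior is essentially arbitrary.

(2) $\beta$ is independent of $Z$. Its law $\pi$ does not depend on $n$, and $E\|\beta\|^4<\infty$.

Let $\hat\beta_n=E\{\beta|Y_n\}$ and $T_n=\|\beta-\hat\beta_n\|^2$. The Bayesian uses $\mathcal L(T_n|Y_n)$, and the frequentist uses $\mathcal L(T_n|\beta)$. These laws are centered at

$$B_n=E\{T_n|Y_n\}\quad\text{and}\quad R_n=E\{T_n|\beta\}.\tag{3}$$

Both centers have expectation $m_n=E\{T_n\}$, the Bayes risk, which decreases to 0. We compare the offset between the centers with the frequentist variance:

$$\Delta_n=E(B_n-R_n)^2,\qquad V_n=E(T_n-R_n)^2.\tag{4}$$

The rate of convergence is measured by

$$\gamma=\limsup_{n\to\infty}\frac{\log(nm_n)}{\log n}\le 1.\tag{5}$$

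Thus $\gamma\le0$ means that $m_n=O(n^{-1+\epsilon})$ for every $\epsilon>0$.

Freedman takes the $\beta_i$ to be independent N$(0,\tau_i^2)$, with $i^\alpha\tau_i^2\to A>0$ and $\alpha>1$, so that $\gamma=1/\alpha$. His Theorems 2 and 3 show that the offset is of the same order as the standard deviation. Our main result removes the assumptions on the form of the prior.

**Theorem 1.** Every prior. There is a universal constant $c>0$ with the following property. Assume (1), (2) and $\gamma>0$. Then

(a) $\Delta_n>c\gamma V_n$ for an unbounded set of $n$;

(b) $\limsup_{n\to\infty}\log(n^2\Delta_n)/\log n\ge\gamma$.

The quadratic Wasserstein distance $W_2$ between two laws is at least the distance between their means. So the mean square form of the Bernstein-von Mises theorem,

$$E\,W_2^2\big(\mathcal L(T_n|Y_n),\mathcal L(T_n|\beta)\big)=o(V_n),$$

forces $m_n\le n^{-1+o(1)}$.

*Remarks.*

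(i) Both parts are sharp. For Freedman's priors, $n^2\Delta_n$ is of order $n^\gamma$. Evaluating the integrals $F$ and $G$ in his Theorem 2 gives

$$\frac{\Delta_n}{V_n}\to\frac FG=\frac{\gamma(1+\gamma)}{(2-\gamma)(3+\gamma)}\le\frac\gamma2 .$$

No prior with the same $\gamma$ can reduce $\limsup\Delta_n/V_n$ by more than a universal factor.

(ii) Freedman identifies two causes of failure: the frequentist variance is too small, and $R_n$ wobbles. Neither is present for all priors. Let $\beta_i=\pm\tau_i$ with independent fair signs. By symmetry, $T_n$ is independent of $\beta$. Then $R_n$ is not random, and the frequentist variance is at least the mean posterior variance. Nevertheless, the offset persists.

We turn to weak merging. Let $s_n^2=V_n+n^{\gamma/2-2}$, and let

$$\rho_n=\sup_\phi\big|E\{\phi(T_n/s_n)|Y_n\}-E\{\phi(T_n/s_n)|\beta\}\big|,$$

where $\phi$ runs over the 1-Lipschitz functions with $|\phi|\le1$. Including the second term in $s_n^2$ weakens the next assumption and strengthens the conclusions. The assumption keeps rare events from dominating the variance.

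(6) For some $K<\infty$, $E(T_n-R_n)^4\le Ks_n^4$ for all real $n\ge1$.

**Theorem 2.** Bounded kurtosis. Assume (1), (2), (6) and $\gamma>0$. As $n\to\infty$ through the integers,

$$\limsup\Delta_n/s_n^2>0\quad\text{and}\quad\limsup E\{\rho_n\}>0.$$

Let $\kappa_n$ be the Kolmogorov distance between $\mathcal L(T_n|Y_n)$ and $\mathcal L(T_n|\beta)$. The frequentist variance of $T_n/s_n$ is bounded in probability, so $\kappa_n\to0$ in probability implies $\rho_n\to0$ in probability. Theorem 2 therefore also excludes merging in Kolmogorov distance or total variation.

With independent coordinates, (6) follows from a mild summability condition, and the conclusions hold at almost every parameter.

**Theorem 3.** Independent coordinates. Assume (1), (2) and $\gamma>0$. Suppose the $\beta_i$ are independent, with $\sum_i(\operatorname{var}\beta_i)^\theta<\infty$ for some $\theta\in(0,1)$. Then (6) holds. Let $n\to\infty$ through the integers, with $Y_n$ the average of the first $n$ of a sequence of independent observations on $\beta$ with unit noise. For $\pi$-almost all $\beta$:

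(a) $\limsup E\{\rho_n|\beta\}>0$.

(b) Almost surely, $\limsup (R_n-B_n)/s_n=\infty$ and $\liminf (R_n-B_n)/s_n=-\infty$.

For Freedman's priors, $B_n$ is not random and $s_n$ is of order $n^{-1+1/(2\alpha)}$, so part (b) reduces to his Theorem 3(b). Here the marginal laws may be discrete or sparse, and their shape may change with $i$.

The condition $\gamma>0$ cannot be replaced by a weaker lower bound on the risk.

**Theorem 4.** Let $\epsilon_n\to0$, however slowly. There is a Gaussian prior with $m_n\ge n^{-1+\epsilon_n}$ for all large $n$, such that $\Delta_n/V_n\to0$ and $\kappa_n\to0$ in probability.

This is a direct extension of Freedman's Theorem 6, which treats exponentially decaying variances.

The closest later work concerns Gaussian priors. Johnstone (2010) studies the squared error in growing dimension. Leahu (2011) obtains Bernstein-von Mises statements for rough priors that give the parameter space mass zero. Knapik, van der Vaart and van Zanten (2011) determine the coverage of credible balls. For non-conjugate priors, Castillo and Nickl (2013, 2014) and Ray (2017) prove positive results in weaker norms, where the rate $1/\sqrt n$ is available. Theorem 1 shows that, for the $\ell_2$ error, a nearly parametric rate is necessary. I know of no earlier lower bound of this kind that holds for all priors.

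The idea of the proof is as follows. If $B_n$ is close to $R_n$, then $T_n-R_n$ is nearly uncorrelated with every function of the data. One such function is the change in Stein's (1981) unbiased risk estimate when extra noise is added to the data. A Hermite expansion shows that this function is correlated with $T_n-R_n$ whenever $\gamma>0$.

Section 2 has the proofs. Section 3 gives examples of priors on functions. Section 4 shows that (6) cannot be dropped from Theorem 2.

## 2. Complements and proofs

Let $L^2$ be the space of square integrable functions of $(\beta,Z)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. Expand $F\in L^2$ in Hermite polynomials of $Z$, with coefficients depending on $\beta$. Let $F_k$ be the part of degree $k$, so that $F_0=E\{F|\beta\}$, and put $NF=\sum_kkF_k$.

We use the following standard facts (Nualart, 2006, Chapter 1), where $\nabla$ is the gradient in $Z$:

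$$\langle F,NG\rangle=E\{\nabla F\cdot\nabla G\},\qquad \sum_kk(k-1)\|F_k\|_2^2=E\operatorname{tr}(\nabla^2F)^2 .$$

In finite dimensions, $NF=Z\cdot\nabla F-\operatorname{tr}\nabla^2F$. Mehler's formula says that $e^{-hN/2}F$ is the average of $F(\beta,e^{-h/2}Z+\sqrt{1-e^{-h}}Z')$ over an independent copy $Z'$ of $Z$.

Write $x=\log n$, with a prime for $d/dx$, and set

$$\xi(x)=n(T_n-R_n),\qquad d(x)=n(B_n-R_n).$$

Call $F:\mathbb R\to L^2$ *observable* if each $F(x)$ is a function of $Y_n$. For $h>0$, let

$$(S_hF)(x)=e^{h}e^{-hN/2}F(x-h).$$

If $r=ne^{-h}$, the substitution in Mehler's formula turns $Y_r$ into $Y_n+\sqrt{1/r-1/n}\,Z'$. Hence $S_h$ preserves observability.

**Lemma 1.** Assume (1) and (2). There is a locally absolutely continuous $I:\mathbb R\to L^2$ with $I_0=0$ and the following properties, where $M=\sum_kk\|I_k\|_2^2$ and $Q=\sum_kk(k-1)\|I_k\|_2^2$.

(a) $M=O(e^x)$ and $\|\xi\|_2^2+\|d\|_2^2+Q=O(e^{2x})$ on the whole line.

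(b) $2I'=NI+\xi$. Moreover, $M=nm_n$ and $M'=M-Q$, so $m_n=\int_x^\infty e^{-y}Q(y)\,dy$.

(c) $(1-S_h)(\xi+2NI-d)$ is observable.

(d) If $F=(1-S_h)I$, then $\langle\xi,NF\rangle=0$ and $\langle F,NF\rangle\le\int_0^he^yQ(x-y)\,dy$.

*Proof.* Suppose first that there are only $p<\infty$ coordinates. Let $u=\beta-\hat\beta_n$, and let $A$ be the posterior covariance matrix, so $\operatorname{tr}A=B_n$. Define

$$J=-\log\int\exp\Big[\sqrt n\,(b-\beta)\cdot Z-\frac n2\|b-\beta\|^2\Big]\pi(db),\qquad I=J-E\{J|\beta\}.$$

The posterior expectation of $\exp(n\|b-Y_n\|^2/2)$ is at most $\exp[n(\|Y_n\|+a)^2/2]/\pi\{\|b\|\le a\}$ for any large $a$. So posterior moments grow at most polynomially in $Y_n$, locally uniformly in $n$. This justifies differentiation under the integral and Gaussian integration by parts, for each fixed $\beta$. We get

$$\nabla J=\sqrt n\,u,\qquad\nabla^2J=-nA,\qquad\nabla\xi=-2n^{3/2}Au,$$

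$$NJ=\sqrt n\,u\cdot Z+nB_n,\qquad 2J'=\sqrt n\,u\cdot Z+n(T_n+B_n).$$

Consequently $2I'=NI+\xi$, $M=nm_n$, and $Q=n^2E\operatorname{tr}A^2$. Claim (a) follows from $E\operatorname{tr}A^2\le EB_n^2\le ET_n^2\le16E\|\beta\|^4$. Next,

$$\langle\xi,NI\rangle=-2n^2E\{u\cdot Au\}=-2Q .$$

So $M'=\|NI\|_2^2+\langle\xi,NI\rangle=(M+Q)-2Q$, which completes (b).

For (c), use $Y_n-\hat\beta_n=u+Z/\sqrt n$ to write

$$\xi+2NI-d=\big[n\|Y_n-\hat\beta_n\|^2+nB_n-p\big]-\big[\|Z\|^2-p\big].$$

The first bracket is observable. The second has degree 2 and does not depend on $x$, so $S_h$ fixes it.

For (d), let $r=ne^{-h}$ and $\tilde\beta=e^{-hN/2}\hat\beta_r$. This is a function of $Y_n$, and $\nabla F=\sqrt n(\tilde\beta-\hat\beta_n)$. Since $E\{u|Y_n\}=0$,

$$\langle\xi,NF\rangle=-2n^2E\{Au\cdot(\tilde\beta-\hat\beta_n)\}=0;$$

the product is integrable by (2) and Hölder's inequality. Jensen's inequality gives $E\|\beta-\tilde\beta\|^2\le m_r$. Therefore $\langle F,NF\rangle=nE\|\tilde\beta-\hat\beta_n\|^2\le n(m_r-m_n)$, and (b) finishes the argument.

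In general, apply the foregoing to the first $p$ coordinates of $\beta$ and $Y_n$, marking the resulting quantities with a superscript. By martingale convergence, $u^{(p)}\to u$ in fourth mean, and $A^{(p)}\to A$ in mean square for the Hilbert-Schmidt norm. Thus $\xi^{(p)}\to\xi$ and $d^{(p)}\to d$ in $L^2$. Also,

$$\|N(I^{(p)}-I^{(q)})\|_2^2=nE\|u^{(p)}-u^{(q)}\|^2+n^2E\operatorname{tr}(A^{(p)}-A^{(q)})^2\to0 .$$

So $I^{(p)}$ and $NI^{(p)}$ converge in $L^2$ for each $x$. The bounds in (a) are uniform in $p$. All the claims pass to the limit, the differential equations being read in integrated form. QED

*Remark.* $J$ is the information density. Its evolution equation is a form of the pointwise information-estimation identity of Venkat and Weissman (2012). The formula for the derivative of $m_n$ is also known; see Guo, Wu, Shamai and Verdú (2011). The identity $\|NI\|_2^2=M+Q$ is a second order Stein formula, as in Bellec and Zhang (2021). The main new step is Lemma 2.

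From now through the proof of Theorem 3, assume $\gamma>0$. Since $m_n$ and $V_n$ may vary irregularly, we average over $x$. Let

$$\lambda=\inf\Big\{a:\int_0^\infty e^{-ax}\big(\|\xi\|_2^2+Q\big)\,dx<\infty\Big\}.$$

By Lemma 1(a), $\lambda\le2$. If the integral is finite for some $a\le1$, then $m_n=O(n^{a-1})$ by Lemma 1(b). Hence $\lambda\ge\gamma$.

Take $\delta=\delta_j\downarrow0$ with $\delta<\lambda$. Let $w=w_j$ be positive, continuous, and constant on $(-\infty,0]$, with $-w'/w=\lambda-\delta$ on $(0,x_j)$ and $-w'/w=\lambda+\delta$ on $(x_j,\infty)$. Write

$$[H]=\int_{-\infty}^\infty wH\,dx,\qquad (F,G)_w=[\langle F,G\rangle],\qquad\|F\|_w^2=(F,F)_w .$$

Normalize $w$ so that

$$\|\xi\|_w^2+[Q]=1.\tag{7}$$

By the definition of $\lambda$, this is possible, and $x_j$ can be taken so large that $w_j(0)\to0$. In statements about these averages, $o(1)$ and $O(1)$ refer to $j\to\infty$. The letter $C$ denotes a universal constant, which may change from line to line.

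Two properties of the weights will be used. First, if $H\ge0$ and $a<\lambda$,

$$\int_{-\infty}^0H\,dx+\int_0^\infty e^{-ax}H\,dx<\infty\quad\text{implies}\quad[H]=o(1).\tag{8}$$

Second, suppose $H$ is locally absolutely continuous, and $wH$ and $wH'$ are integrable. Then $[H']=-\int w'H$, so

$$\big|[H']-\lambda[H]\big|\le\delta[\,|H|\,]+\lambda w(0)\int_{-\infty}^0|H|\,dx,\qquad [H']\le(\lambda+\delta)[H]\ \text{ if }H\ge0.\tag{9}$$

Next, let $\Phi=\int_0^\infty2e^{-2h}S_h\,dh$. On the part of degree $k$, $\Phi$ is convolution with the kernel $2e^{-(1+k/2)h}$, $h>0$. Since $w$ is nonincreasing,

$$\|(\Phi F)_k\|_w\le\frac4{k+2}\|F_k\|_w,\qquad 2(\Phi F)'=4(F-\Phi F)+(2-N)\Phi F.\tag{10}$$

Define

$$\zeta=\Phi\xi,\qquad g=\xi-\zeta,\qquad f=I-\Phi I,\qquad G=g+2Nf .$$

None of these has a part of degree 0. They satisfy

$$2f'=Nf+g,\qquad\zeta_1=4f_1,\qquad\|f_1\|_w^2\le[Q],\qquad(\xi,G)_w=(\xi,g)_w.\tag{11}$$

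Indeed, $\Phi$ commutes with differentiation, so $2(\Phi I)'=N\Phi I+\zeta$. This gives the first relation. Comparing it with (10) in degree 1 gives the second. The last two follow by averaging Lemma 1(d) over $h$.

Finally, put

$$\mathcal E=4\|g\|_w^2+\sum_{k\ge2}(k-2+\lambda)\|\zeta_k\|_w^2 .$$

By (7) and (10), $\mathcal E=O(1)$.

**Lemma 2.** $(\xi,G)_w\ge\mathcal E/72-o(1)$.

*Proof.* By (10), the derivative of $\|\zeta_k\|_2^2$ is $4\langle\zeta_k,g_k\rangle+(2-k)\|\zeta_k\|_2^2$. So (9) gives

$$4(\zeta_k,g_k)_w=(k-2+\lambda)\|\zeta_k\|_w^2+e_k,\qquad\sum_k|e_k|=o(1).\tag{12}$$

With $\eta=1-\lambda$, it follows that

$$4(\xi,G)_w=4(\xi,g)_w=\mathcal E-\eta\|\zeta_1\|_w^2+o(1).$$

If $\lambda\ge1$, we are done. Suppose $0<\eta<1$. Since $1-\sqrt8/3>1/18$, it suffices to prove

$$\eta\|\zeta_1\|_w^2\le\frac{\sqrt8}3\,\mathcal E+o(1).\tag{13}$$

We begin with two estimates for the higher degrees, both valid for every $\lambda$. Let $\mathcal E_2=\mathcal E-4\|g_1\|_w^2$. Since $\xi_k=\zeta_k+g_k$, the Cauchy-Schwarz inequality gives

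$$\mathcal E_2\ge\sum_{k\ge2}\frac{4(k-2+\lambda)}{k+2+\lambda}\|\xi_k\|_w^2.\tag{14}$$

The derivative of $\|I_k\|_2^2$ is $k\|I_k\|_2^2+\langle I_k,\xi_k\rangle$, and likewise for $f_k$ and $g_k$. By the second part of (9),

$$(k-\lambda-\delta)\|I_k\|_w\le\|\xi_k\|_w,\qquad(k-\lambda-\delta)\|f_k\|_w\le\|g_k\|_w\qquad(k\ge2).\tag{15}$$

The next step bounds $I_1$ by the higher degrees. We have $M(x)=\int_0^\infty e^{-h}Q(x+h)\,dh$ and $w(x)\le e^{(\lambda+\delta)h}w(x+h)$. So $[M]\le1/(\eta-\delta)=O(1)$ for large $j$. Applying (9) to $M'=M-Q$ gives $\eta[M]=[Q]+o(1)$, that is,

$$\eta\|I_1\|_w^2=\sum_{k\ge2}k(k-2+\lambda)\|I_k\|_w^2+o(1).$$

By (14) and (15), the right side is at most

$$\max_{k\ge2}\frac{k(k+2+\lambda)}{4(k-\lambda)^2}\,\mathcal E_2+o(1)=\frac{5-\eta}{2(1+\eta)^2}\,\mathcal E_2+o(1),$$

the maximum being at $k=2$. Since $(1+\eta)^2\ge4\eta$,

$$\eta^2\|I_1\|_w^2\le\frac{5-\eta}8\,\mathcal E_2+o(1).\tag{16}$$

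It remains to bound $\zeta_1$ in terms of $I_1$ and $g_1$. We have $2I_1'=I_1+\xi_1$ and $2\zeta_1'=\zeta_1+4g_1$. Applying (9) to $\langle I_1,\zeta_1\rangle$ gives

$$(\xi_1,\zeta_1)_w=-(I_1,\,4g_1+2\eta\zeta_1)_w+o(1).$$

By (12), $4(\zeta_1,g_1)_w=-\eta\|\zeta_1\|_w^2+o(1)$. Hence

$$(\xi_1,\zeta_1)_w=(1-\eta/4)\|\zeta_1\|_w^2+o(1),\qquad\|4g_1+2\eta\zeta_1\|_w^2=16\|g_1\|_w^2+o(1).$$

So $(4-\eta)\|\zeta_1\|_w^2\le16\|I_1\|_w\|g_1\|_w+o(1)$. Combine this with (16):

$$\eta\|\zeta_1\|_w^2\le\frac{\sqrt8}2\cdot\frac{\sqrt{5-\eta}}{4-\eta}\cdot4\|g_1\|_w\sqrt{\mathcal E_2}+o(1).$$

Now $\sqrt{5-\eta}/(4-\eta)\le2/3$ on $[0,1]$, and $4\|g_1\|_w\sqrt{\mathcal E_2}\le4\|g_1\|_w^2+\mathcal E_2=\mathcal E$. This proves (13). QED

**Lemma 3.** $\|\zeta_1\|_w^2+\|G\|_w^2\le C\mathcal E+o(1)$ and $\gamma\le C\mathcal E+o(1)$.

*Proof.* Suppose $\lambda\le1$. By (14) and (15),

$$\sum_{k\ge2}\|\xi_k\|_w^2\le\frac{5\mathcal E}{4\lambda},\qquad[Q]\le\frac{3\mathcal E}\lambda+o(1),\qquad\sum_{k\ge2}k^2\|f_k\|_w^2\le\mathcal E+o(1).$$

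If $\lambda\le1/2$, then $\|\zeta_1\|_w^2\le2\mathcal E+o(1)$ by (13). If $\lambda>1/2$, then $\|\zeta_1\|_w^2\le16[Q]\le96\mathcal E+o(1)$ by (11). The first claim follows, because $f_1=\zeta_1/4$. Since $\xi_1=\zeta_1+g_1$, (7) now gives $1\le C\mathcal E/\lambda+o(1)$. The second claim follows, because $\gamma\le\lambda$.

Suppose $\lambda>1$. Since $\int_0^\infty e^{-x}Q\,dx=m_1$, (8) gives $[Q]=o(1)$. By (10) and (11), $\|Nf\|_w$ and $\|\zeta_1\|_w$ are $o(1)$, which proves the first claim. Then (7) and (14) give $1\le C\mathcal E+o(1)$, and $\gamma\le1$. QED

**Proof of Theorem 1.** Suppose that (a) or (b) fails. By (7) and (8),

$$\|d\|_w^2\le c\gamma+o(1).$$

Let $z=\Phi d$ and $q=d-z$. By (10), $\|z\|_w$, $\|Nz\|_w$ and $\|q\|_w$ are at most $4\|d\|_w$. By Lemma 1(c), $G-q$ is observable. But $\xi-d=n(T_n-B_n)$ is orthogonal to every function of $Y_n$. So $(\xi-d,G-q)_w=0$, that is,

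$$(\xi,G)_w=(d,G)_w-(d,q)_w+(g,q)_w+(\zeta,q)_w .$$

To handle the last term, apply (9) to $\langle\zeta,z\rangle$, using (10) for the derivatives:

$$(\zeta,q)_w=-(g,z)_w+\frac12\sum_{k\ge1}(k-2+\lambda)(\zeta_k,z_k)_w+o(1).$$

Since $\lambda\le2$, the sum is at most

$$\|\zeta_1\|_w\|z_1\|_w+\sqrt{\mathcal E}\Big(\sum_{k\ge2}k\|z_k\|_w^2\Big)^{1/2}.$$

Lemmas 2 and 3 now give $\mathcal E\le C\sqrt{\mathcal E}\,\|d\|_w+C\|d\|_w^2+o(1)$, and hence $\mathcal E\le C\|d\|_w^2+o(1)$. By Lemma 3 again, $\gamma\le Cc\gamma$. This is impossible if $c<1/C$. QED

**Proof of Theorem 2.** Let $X_n=T_n-R_n$. For a function $U$ of $(\beta,Y_n)$, let

$$D_n(U)=\inf_HE\min\{1,|U-H(Y_n)|\}.$$

This is subadditive in $U$. Independent randomization of $H$ cannot lower the infimum. In particular, if $U$ is a function of $\beta$ alone, $D_n(U)$ is nonincreasing in $n$. For $L\ge1$, let $\phi_L(y)=\max\{-L,\min\{y,L\}\}$. Suppose that one of the two conclusions fails.

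*Step 1.* We claim that, through the integers,

$$D_n(R_n/s_n)\to0\quad\text{and}\quad E|E\{X_n|Y_n\}|/s_n\to0.\tag{17}$$

If $\Delta_n=o(s_n^2)$, take $H=B_n/s_n$ and note that $E\{X_n|Y_n\}=E\{B_n-R_n|Y_n\}$.

Suppose instead that $E\{\rho_n\}\to0$. Let $\nu_\beta=\mathcal L(T_n/s_n|\beta)$, and let $\beta^*$ be a conditionally independent copy of $\beta$ given $Y_n$. The bounded Lipschitz distance between $\nu_\beta$ and $\nu_{\beta^*}$ has mean at most $2E\{\rho_n\}$. The variances of both laws are bounded in probability, so the difference of their means tends to 0 in probability. Since $\beta^*$ is a randomized function of $Y_n$, this proves the first half of (17).

Choose $H_n=H_n(Y_n)$ with $R_n/s_n-H_n\to0$ in probability. For fixed $L$, successive terms in the following list differ by amounts tending to 0 in mean:

$$E\{\phi_L(X_n/s_n)|Y_n\},\quad E\{\phi_L(T_n/s_n-H_n)|Y_n\},\quad\int\phi_L(y-H_n)\,\nu_\beta(dy),\quad E\{\phi_L(X_n/s_n)|\beta\}.$$

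The middle difference is at most $L\rho_n$, and the other two are controlled by the choice of $H_n$. Removing the truncation from the first and last terms costs at most $1/L$ each, in mean. Since $E\{X_n|\beta\}=0$, (17) follows.

*Step 2.* We extend (17) to real $t\ge1$. Let $n$ be the integer part of $t$, and put $\sigma_t^2=s_t^2+m_n-m_{n+1}$. The claim is that

$$\varepsilon_t=D_t(R_t/\sigma_t)+E|E\{X_t|Y_t\}|/\sigma_t\to0.\tag{18}$$

This involves only the law of $(\beta,Y_t)$. For this step we may therefore take $Y_t=\beta+W_t/t$, where $W$ is a sequence of independent Brownian motions. Then each observation is any later one plus independent noise, and $\hat\beta_t$ is a martingale. For $r=n$ or $n+1$,

$$E|T_t-T_r|\le2\sqrt{m_n(m_n-m_{n+1})}=o(\sigma_t).$$

Hence $E|R_t-R_r|$ and $E|X_t-X_r|$ are $o(\sigma_t)$ too. By Hölder's inequality and (6),

$$V_r^3\le(E|X_r|)^2EX_r^4=O(\sigma_t^2s_r^4).$$

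Either $s_r^2\le2V_r$ or $s_r^2\le2r^{\gamma/2-2}$, and in both cases $s_r=O(\sigma_t)$. Now (18) follows from (17) and the bounds

$$D_t(R_t/\sigma_t)\le D_n(R_n/\sigma_t)+o(1),\qquad E|E\{X_t|Y_t\}|\le E|E\{X_{n+1}|Y_{n+1}\}|+o(\sigma_t).$$

Put $a(x)=t\sigma_t$ for $x=\log t\ge0$, and $a(x)=0$ for $x<0$. We need $[a^2]=O(1)$. The term $t^2s_t^2$ is covered by (7) and (8). On the interval $[\log n,\log(n+1)]$, the weight varies by a bounded factor. By Lemma 1(b), the integral of $wt^2(m_n-m_{n+1})$ over this interval is at most $C$ times that of $wQ$. This covers the other term.

*Step 3.* Let $G^h=(1-S_h)(\xi+2NI)$, so that $G=\int_0^\infty2e^{-2h}G^h\,dh$. We have $\|G^h\|_w\le Ce^{h/2}$, by (7) together with Lemma 1(d) for the part of $I$ of degree 1.

Fix $h$, and let $t=e^x$ and $r=te^{-h}$. By Lemma 1(c), $G^h(x)+t(R_t-R_r)$ is a function of $Y_t$. For $x\ge h$, set

$$b(x)=\|G^h(x)\|_2+t\sigma_t+t\sigma_r,\qquad U=G^h(x)/b(x),\qquad X=X_t/\sigma_t,$$

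and let $b(x)=0$ for $x<h$. Then $[b^2]=O(1)$, $EU^2\le1$, and $D_t(U)\le\varepsilon_t+\varepsilon_r$. For $H=H(Y_t)$, write

$$U=\big(U-\phi_L(U)\big)+\big(\phi_L(U)-\phi_L(H)\big)+\phi_L(H).$$

Multiply by $X$ and take expectations. Use Hölder's inequality with exponents $4$ and $4/3$ on the first term, the Cauchy-Schwarz inequality on the second, and conditioning on $Y_t$ for the third. Optimizing over $H$ gives

$$|E\{XU\}|\le K^{1/4}L^{-1/2}+2L\sqrt{\varepsilon_t+\varepsilon_r}+L\varepsilon_t .$$

Let $x\to\infty$ and then $L\to\infty$, to get $\langle\xi(x),G^h(x)\rangle=o\big(a(x)b(x)\big)$. By (8) and the Cauchy-Schwarz inequality, $(\xi,G^h)_w\to0$ as $j\to\infty$. Dominated convergence in $h$ gives $(\xi,G)_w\to0$. This contradicts Lemmas 2 and 3. QED

**Proof of Theorem 3.** Here $T_n=\sum_iu_i^2$, where $\sqrt n\,u_i$ is distributed as $E\{Z_i|Y_{n,i}\}-Z_i$. So each moment of $nu_i^2$ is bounded, uniformly in $i$ and $n$.

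Let $U_i$ be the $i$th summand of either $n(T_n-R_n)$ or $n(R_n-B_n)$. The $U_i$ are independent, with mean 0 and uniformly bounded moments of each order. Also $E|U_i|\le2n\operatorname{var}\beta_i$. For any $p>4$, Hölder's inequality gives $E|U_i|^p\le C_{p,\theta}(E|U_i|)^\theta$, so $\sum_iE|U_i|^p=O(n)$. Split according to whether $|U_i|\le n^{\gamma/8}$, and take $p$ large:

$$\sum_iEU_i^4\le n^{\gamma/4}\sum_iEU_i^2+O(1).\tag{19}$$

Since $n^2s_n^2\ge n^{\gamma/2}$, the first choice of $U_i$ gives $E(T_n-R_n)^4\le3V_n^2+O(s_n^4)$. This is (6), so Theorem 2 applies.

*Claim (a).* Define $\rho_n^{(p)}$ like $\rho_n$, with the same $s_n$ but with the first $p$ terms of $T_n$ deleted. Then $ns_nE\{|\rho_n-\rho_n^{(p)}|\,|\beta\}$ has bounded moments of each order. Since $ns_n\ge n^{\gamma/4}$, the Borel-Cantelli lemma shows that $E\{|\rho_n-\rho_n^{(p)}|\,|\beta\}\to0$ almost surely. So $\limsup E\{\rho_n|\beta\}$ is a tail function of the $\beta_i$, and is almost surely constant. By Fatou's lemma, the constant is at least $\limsup E\{\rho_n\}>0$.

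*Claim (b).* We follow the zero-one argument of Freedman's Corollary 1. By Theorem 2, $\Delta_n/s_n^2$ is bounded away from 0 along a sequence of integers. Along that sequence, (19) for the second choice of $U_i$ verifies Lyapunov's condition, so $(R_n-B_n)/\sqrt{\Delta_n}\to\mathrm N(0,1)$ in law. Thus for every $L$, the event $\limsup(R_n-B_n)/s_n\ge L$ has positive probability.

As in (a), each single coordinate contributes an amount tending to 0 almost surely. The event is therefore a tail event for the independent sequence whose $i$th term consists of $\beta_i$ and all the observations on it. So its probability is 1. The lim inf is handled in the same way, and Fubini's theorem completes the proof. QED

### Nearly parametric rates

**Proof of Theorem 4.** Let

$$\psi(x)=\frac1{1+x}+\min\Big\{1,\sup_{t\ge e^x}|\epsilon_t|\Big\},\qquad\Lambda(t)=\exp\int_0^{\log t}\psi(x)\,dx\quad(t\ge1),$$

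with $\Lambda(t)=0$ for $t<1$. Since $\psi$ decreases to 0, $\Lambda$ is slowly varying. Also $\Lambda(n)\ge(1+\log n)\,n^{|\epsilon_n|}$ for large $n$.

Define $\tau_i$ by $\Lambda(1/\tau_i^2)=i$, so $\sum_i\tau_i^2<\infty$. Let the $\beta_i$ be independent N$(0,\tau_i^2)$, and put $\omega_i=n\tau_i^2/(1+n\tau_i^2)$. For each integer $k\ge1$,

$$\sum_i\omega_i^k=\int_0^\infty\lfloor\Lambda(n/y)\rfloor\,d\Big(\frac y{1+y}\Big)^k=(1+o(1))\Lambda(n).$$

Dominated convergence applies because $\Lambda(n/y)/\Lambda(n)$ is bounded by a constant times $1+y^{-1/2}$.

The Bayes estimate has coordinates $\omega_iY_{n,i}$. Hence $nm_n=\sum_i\omega_i$, and

$$n^2\Delta_n=2\sum_i\omega_i^2(1-\omega_i)^2=o(\Lambda(n)),\qquad n^2(V_n+\Delta_n)=2\sum_i\omega_i^2 .$$

This proves the claims about $m_n$ and $\Delta_n/V_n$.

Given $Y_n$, the variable $n(T_n-m_n)$ is distributed as $\sum_i\omega_i(Z_i^2-1)$. As a function of $(\beta,Z)$, it equals $\sum_i\omega_i^2(Z_i^2-1)$ plus a remainder with mean square $2\sum_i(\omega_i^2-\omega_i^4)=o(\Lambda(n))$. By Lyapunov's theorem, both conditional laws of $n(T_n-m_n)/\sqrt{2\Lambda(n)}$ tend to N(0,1) in probability. The limit is continuous, so $\kappa_n\to0$ in probability. QED

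*Remark.* Theorem 1(a) need not hold for all large $n$. Fix $0<\gamma<1$ and let $t_k=e^{k^2}$. Take a Gaussian prior with $\lfloor t_k^\gamma\rfloor$ coordinates of variance $1/t_k$, for each $k$. The formulas above show that (5) holds, while $\Delta_n/V_n=O(1/k^2)$ at $n=kt_k$.

## 3. Random functions

Suppose a function $\beta\in L^2[0,1]$ is observed in white noise of intensity $1/n$. Any orthonormal basis turns this into (1), and $T_n$ becomes the integrated squared error. Theorem 1 can be applied without knowing the posterior or the eigenfunctions of the prior. Besides (2), it needs only a lower bound on the Bayes risk.

For example, let $\beta=\sum_i\tau_iU_ie_i$, where $\{e_i\}$ is an orthonormal basis. Suppose the $U_i$ are independent, identically distributed and nondegenerate, with a finite fourth moment. Suppose also that $i^\alpha\tau_i^2$ is bounded away from 0 and $\infty$, with $\alpha>1$. Uniform and Laplace wavelet series are of this form.

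The $i$th coordinate contributes at most $\min\{1/n,\tau_i^2\operatorname{var}U_1\}$ to $m_n$. If $n\tau_i^2\le1$, it contributes at least $\tau_i^2$ times the Bayes risk for $U_1$ in unit noise, and that risk is positive. So $m_n$ is of exact order $n^{1/\alpha-1}$, and Theorems 1–3 all apply with $\gamma=1/\alpha$.

Now let the scale and the exponent $\alpha$ be random, subject to (2). Revealing them can only lower the Bayes risk. By Fatou's lemma, $\gamma\ge1/\alpha_0$ whenever $P\{\alpha\le\alpha_0\}>0$. So Theorem 1 applies to all these hierarchical priors as well.

## 4. An exceptional prior

Theorem 1 concerns mean squares, which can be dominated by rare events. The next example exploits this. Its risk falls in abrupt steps whose locations depend on $\beta$, so any given $n$ is unlikely to be near a step. Each step comes from the familiar sharp threshold for locating one spike among many coordinates; see Niles-Weed and Zadik (2020).

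**Theorem 5.** For each $\gamma\in(0,1)$, there is a prior satisfying (2), with $m_n$ of exact order $n^{\gamma-1}$, such that $\kappa_n\to0$ in probability. Thus (6) cannot be dropped from Theorem 2.

*Proof.* The parameter has three parts. The first has a Gaussian prior from the proof of Theorem 4, and is independent of the others. Let $T_n^\circ$ be its contribution to $T_n$. The second part is a single coordinate $U$, uniform on $[1,2]$, whose observed value we call $\tilde U$.

The third part, $\chi$, consists of blocks indexed by $k\ge1$. Let $L_k=2^{\gamma k}$ and $\ell_k=2^{1-k}L_k$. Block $k$ has $\lceil e^{2L_k}\rceil$ coordinates. One of them equals $\sqrt{\ell_k}$, and the rest vanish. Given $U$, the positions of these spikes are independent, and the $k$th is uniform over the first $\lceil e^{UL_k}\rceil$ places. Since $\sum_k\ell_k<\infty$, (2) holds.

Put $v_k=n2^{-k}$. With the noise rescaled to variance 1, the $k$th spike has height $\sqrt{2v_kL_k}$. Let $h_n(u)$ be the sum of $\ell_k$ over the $k$ with $v_k<u$. For $u\in[1,2]$, this is of exact order $n^{\gamma-1}$.

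Fix $\delta\in(0,1/10)$. Let $\Omega$ be the event that $\tilde U\in[1,2]$ and $|\tilde U-v_k|>3\delta$ for all $k$. Then $\Omega$ is determined by the data, and $P(\Omega)\ge1-18\delta-o(1)$. Let $\chi^*$ be $\chi$ with the blocks having $v_k<\tilde U$ set to 0, and let $\hat\chi$ be the posterior mean of $\chi$. We claim that

$$E\{1_\Omega\|\hat\chi-\chi^*\|^2\}=O(n^{-4}).\tag{20}$$

The event $|\tilde U-U|>\delta$ has probability at most $2e^{-n\delta^2/2}$ and the vectors are bounded, so that event can be neglected. Below, $a$ denotes a positive constant depending on $\delta$.

Suppose $v_k>\tilde U+3\delta$. Estimate the position of the spike by the largest observation among the first $\lceil e^{\min(\tilde U+\delta,2)L_k}\rceil$. Compare these observations with the level $\sqrt{2(1-\delta/6)v_kL_k}$. The union bound shows that the chance of error is at most $2e^{-av_kL_k}$. There are at most $\log_2n$ such blocks, and each has $v_kL_k\ge n^\gamma$. The posterior mean has no larger mean square error than this estimate, on any event determined by the data.

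Suppose $v_k<\tilde U-3\delta$, so $v_k<U-2\delta$. By Jensen's inequality, it suffices to bound the posterior mean of the block when $U$ is also given. Its expected squared norm is $\ell_k$ times the expected posterior probability of the true position. Let $y=\sqrt{2(U-\delta)L_k}$. The observation at the true position exceeds $y$ with probability at most $e^{-aL_k}$. Otherwise, the posterior probability of that position is at most $1/(1+S)$, where $S$ counts the other allowed positions with observations above $y$. Given $U$, the count $S$ is binomial, so

$$E\Big\{\frac1{1+S}\,\Big|\,U\Big\}\le\frac1{e^{UL_k}P\{Z_1>y\,|\,U\}}=O\big(\sqrt{L_k}\,e^{-\delta L_k}\big).$$

These blocks have $L_k\ge(n/2)^\gamma$. Summing over $k$ proves (20).

Since $\delta$ is arbitrary, $h_n(\tilde U)=h_n(U)$ with probability tending to 1, and $\|\chi-\hat\chi\|^2=h_n(U)+o_P(1/n)$. The coordinate $U$ contributes at most $1/n$ to the Bayes risk. Therefore

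$$T_n=T_n^\circ+h_n(U)+O_P(1/n)=T_n^\circ+h_n(\tilde U)+O_P(1/n).\tag{21}$$

Given $\beta$, the term $h_n(U)$ is constant. Given $Y_n$, the term $h_n(\tilde U)$ is constant. The two conditional laws of $T_n^\circ$ are asymptotically the same normal law, whose standard deviation $\sqrt{2\Lambda(n)}/n$ is much larger than $1/n$. So $\kappa_n\to0$ in probability.

Finally, (21) shows that $m_n$ is at least of order $n^{\gamma-1}$. For the upper bound, take the largest observation in each block with $v_k>3$. As before, the resulting error is exponentially small. Estimating the remaining blocks by 0 costs $O(n^{\gamma-1})$, and the first two parts cost $n^{-1+o(1)}$. QED
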